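\documentclass[reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[Optimal control of the viscous k-FORQ/MCH equation]
{An $L^1$ approach to the optimal control of the viscous k-FORQ/MCH equation on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49J20, 49K20}
\keywords{Optimal control, k-FORQ/MCH equation, $L^1$ estimate, optimality condition.}

\begin{abstract}
We give a short proof of the theorem of Wang and Zhang that the viscous k-FORQ/MCH equation admits an optimal distributed control. The equation is posed on a bounded interval, with the Dirichlet condition on the momentum. An $L^1$ estimate makes the cubic flux sublinear along solutions, and Picard iteration then gives a unique weak solution for square integrable initial values and controls of any size. We also deduce the first-order necessary optimality condition and, when the residual is small, two second-order sufficient conditions. In one of these the residual must be measured in a stronger norm than was originally stated, as we show by an example.
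\end{abstract}

\maketitle

\section{Introduction}

The k-FORQ/MCH equation
\begin{equation}\label{1-1}
y_t+(u^2-u_x^2)y_x+2u_xy^2+ku_x=0,\qquad y=u-u_{xx},\quad k\in\mathbb R,
\end{equation}
goes back to Fokas \cite{Fo}, Fuchssteiner \cite{Fu}, Olver and Rosenau \cite{OR} and Qiao \cite{Qi}. It is a cubic relative of the Camassa--Holm equation. For $k=0$, its global weak solutions were studied by Q.~Zhang \cite{Zh} and by Gao and Liu \cite{GL}.

On the control side, Volkwein \cite{Vo} treated the Burgers equation, Tian, Shen and Ding \cite{TSD} the viscous Camassa--Holm equation, and Zhou et al.\ \cite{ZYCZ} the viscous Novikov equation. Wang and Zhang \cite{WZ} considered a quadratic tracking problem for
\begin{equation}\label{1-2}
y_t-\epsilon y_{xx}+(u^2-u_x^2)y_x+2u_xy^2+ku_x=B\omega,\qquad \epsilon>0.
\end{equation}
Their central result is the existence of an optimal solution \cite[Theorem 4.1]{WZ}, which rests on a well-posedness theorem for small data \cite[Theorem 3.1]{WZ}. Their proof is the only one we know. It uses a Galerkin scheme, separate estimates for $u$, $y$ and $y_t$, a nonlinear Gronwall inequality, and a term-by-term passage to the limit.

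Our purpose is to prove both theorems more simply. The nonlinear part of \eqref{1-2} is $((u^2-u_x^2)y)_x$. A drift term in divergence form cannot increase $\|y\|_{L^1}$, however large the velocity is, and $\|y\|_{L^1}$ in turn bounds the velocity $u^2-u_x^2$. The standard estimate for the heat equation therefore closes at once. No Galerkin approximation or energy identity for $u$ is needed, and uniqueness comes with existence. The smallness assumption also disappears. This is useful because the minimization runs over all controls.

The ingredients are known. The bound on the velocity by $\|y\|_{L^1}$ is used for the inviscid equation in \cite[(1.7)]{GL}. Deducing global existence from a bound on the mass is familiar for viscous aggregation equations, see for example \cite{KS}. Testing with a smoothed sign function is the classical device for viscous conservation laws, see \cite{Kr}. The direct method and the Lagrangian framework are those of \cite{Li,Vo,ZYCZ,WZ}. Our contribution is to base the control problem for \eqref{1-2} on the $L^1$ estimate.

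Section 2 fixes the setting. Sections 3 and 4 contain the whole proof of well-posedness and of the existence of an optimal solution. Sections 5 and 6 derive the optimality conditions of \cite{WZ}, with one necessary correction (Remark \ref{rem6.1}).

\section{Preliminaries}

\subsection{Notations}
Let $\Omega$ be a bounded open interval, $T>0$, $Q=\Omega\times(0,T)$, and let $Q_0\subseteq Q$ be open and nonempty. Let $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and let $V=H_0^1(\Omega)$, with $\|y\|_V=\|y_x\|$. Thus $\|g_x\|_{V'}\le\|g\|$ for $g\in H$. We denote duality pairings by $\langle\cdot,\cdot\rangle$, and the norms of $L^1(\Omega)$ and $L^\infty(\Omega)$ by $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We omit the time interval from $L^2(0,T;V)$, $C([0,T];H)$, etc., and put
\[
W=\{y\in L^2(V):y_t\in L^2(V')\},\qquad
\|y\|_W^2=\|y\|_{L^2(V)}^2+\|y_t\|_{L^2(V')}^2 .
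\]
We use three textbook facts, see \cite[Chapter III]{Sh}.
\begin{itemize}
\item[(F1)] $C^1([0,T];V)$ is dense in $W$, and $W$ embeds continuously in $C(H)$. For $y\in W$ we have $\frac d{dt}\|y\|^2=2\langle y_t,y\rangle$.
\item[(F2)] $W$ embeds compactly in $L^2(H)$.
\item[(F3)] For $(f,h)\in Z:=L^2(V')\times H$, the problem $y_t-\epsilon y_{xx}=f$, $y(0)=h$ has a unique solution $y\in W$, and $\|y\|_W\le C\|(f,h)\|_Z$.
\end{itemize}

As in \cite[Section 3]{WZ}, we recover $u$ from $y$ by $u=p*y$, where $p(x)=\frac12e^{-|x|}$. Here $y$ is extended by zero. Since $|p'|=p$ almost everywhere, Young's convolution inequality gives
\begin{equation}\label{2-1}
\|u\|_\infty,\ \|u_x\|_\infty\le\tfrac12\min(\|y\|_1,\|y\|),\qquad
\|u\|\le\|y\|,\qquad\|u_x\|_1\le\|y\|_1 .
\end{equation}
For $y,m\in H$, with $u=p*y$ and $v=p*m$, define
\[
a(y,m)=uv-u_xv_x,\qquad F(y)=a(y,y)y+ku .
\]
By \eqref{2-1},
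\begin{equation}\label{2-2}
\|a(y,m)\|_\infty\le\tfrac12\|y\|\|m\|,\qquad
\|F(y)\|\le\big(\|y\|_1^2+|k|\big)\|y\| .
\end{equation}
So $F:H\to H$ is a continuous cubic polynomial. In particular it is smooth, and Lipschitz on bounded sets. Since $(u^2-u_x^2)_x=2u_xy$, the left side of \eqref{1-2} equals $y_t-\epsilon y_{xx}+F(y)_x$.

\subsection{Formulation of the optimal control problem}
Let $B:L^2(Q_0)\to L^2(H)$ be extension by zero, or any other bounded linear operator. Throughout, $C$ denotes constants that depend only on $\Omega,T,\epsilon,k$ and $\|B\|$. Fix $y_0\in H$, $\delta>0$, a real Hilbert space $S$, an observer $G\in\mathcal L(W,S)$ and a target $z_d\in S$. On $X=W\times L^2(Q_0)$ define
\begin{align*}
J(y,\omega)&=\tfrac12\|Gy-z_d\|_S^2+\tfrac\delta2\|\omega\|_{L^2(Q_0)}^2,\\
e(y,\omega)&=\big(y_t-\epsilon y_{xx}+F(y)_x-B\omega,\ y(0)-y_0\big).
\end{align*}
By (F1) and \eqref{2-2}, $e:X\to Z$ is a continuous polynomial. The control problem is
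\begin{equation}\label{2-3}
\min J(y,\omega)\quad\text{subject to}\quad e(y,\omega)=0 .
\end{equation}
For $c\ge0$ and $(\lambda,\mu)\in Z'=L^2(V)\times H$, its augmented Lagrangian is
\[
L_c(y,\omega,\lambda,\mu)=J(y,\omega)+\langle e(y,\omega),(\lambda,\mu)\rangle+\tfrac c2\|e(y,\omega)\|_Z^2 .
\]
This is the functional of \cite{WZ}, written without the isometry $(-\Delta)^{-1}:V'\to V$. Primes on $e$ and $L_c$ denote derivatives in $(y,\omega)$.

\section{Existence and uniqueness of weak solution}

We consider the state equation
\begin{equation}\label{3-1}
y_t-\epsilon y_{xx}+F(y)_x=B\omega,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0 .
\end{equation}

\begin{definition}
A weak solution of \eqref{3-1} is a function $y\in W$ with $e(y,\omega)=0$.
\end{definition}

\begin{theorem}\label{thm3.1}
For every $y_0\in H$ and $\omega\in L^2(Q_0)$, problem \eqref{3-1} has a unique weak solution. It satisfies
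\begin{equation}\label{3-2}
\|y\|_W\le C(r+r^5),\qquad r=\|y_0\|+\|\omega\|_{L^2(Q_0)} .
\end{equation}
\end{theorem}

The proof uses two lemmas. The first is Picard iteration.

\begin{lemma}\label{lem3.1}
Let $N:[0,T]\times H\to H$ be continuous, and $\ell$-Lipschitz in its second variable. For each $(f,h)\in Z$ there is exactly one $y\in W$ with
\[
y_t-\epsilon y_{xx}+N(t,y)_x=f,\qquad y(0)=h .
\]
\end{lemma}

\begin{proof}
For $z\in C(H)$, let $\Gamma z\in W$ solve the heat equation with data $(f-N(t,z)_x,h)$. The difference $w=\Gamma z-\Gamma\tilde z$ satisfies
\[
\frac12\frac d{dt}\|w\|^2=\big(N(t,z)-N(t,\tilde z),w_x\big)-\epsilon\|w_x\|^2
\le\frac{\ell^2}{4\epsilon}\|z-\tilde z\|^2,\qquad w(0)=0 .
\]
Integrating and iterating, we find that the squared Lipschitz constant of $\Gamma^n$ on $C(H)$ is at most $(\ell^2T/2\epsilon)^n/n!$. This is less than $1$ for large $n$, so $\Gamma$ has exactly one fixed point.
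\end{proof}

The second is the $L^1$ estimate. Its point is that the bound does not involve the drift.

\begin{lemma}\label{lem3.2}
Let $b\in L^\infty(Q)$ and $g\in L^2(H)$. If $y\in W$ solves $y_t-\epsilon y_{xx}+(by)_x=g$, then
\[
\|y(t)\|_1\le\|y(0)\|_1+\int_0^t\|g(s)\|_1\,ds,\qquad 0\le t\le T .
\]
\end{lemma}

\begin{proof}
For $\eta>0$ let $\phi(s)=\sqrt{s^2+\eta^2}$. Then $\phi'(0)=0$, $|\phi'|\le1$, $0<\phi''\le1/\eta$ and $s^2\phi''(s)\le\eta$. In particular $\phi'(y)\in L^2(V)$. The chain rule $\frac d{dt}\int_\Omega\phi(y)\,dx=\langle y_t,\phi'(y)\rangle$ holds in $C^1([0,T];V)$. Its integrated form extends to $W$ by (F1), because $y_n\to y$ in $W$ implies $\phi'(y_n)\rightharpoonup\phi'(y)$ in $L^2(V)$. Using $byy_x-\epsilon y_x^2\le b^2y^2/(4\epsilon)$, we get
\begin{align*}
\frac d{dt}\int_\Omega\phi(y)\,dx
&=\int_\Omega\phi''(y)\,(byy_x-\epsilon y_x^2)\,dx+\int_\Omega g\,\phi'(y)\,dx\\
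&\le\frac{\eta|\Omega|}{4\epsilon}\|b\|_{L^\infty(Q)}^2+\|g\|_1 .
\end{align*}
Integrate in time and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3.1}]
\emph{Step 1: truncation.} For $R>0$ put $\theta(y)=R/\max(R,\|y\|)\in(0,1]$. The map $y\mapsto\theta(y)y$ is the projection onto a closed ball of $H$, so $N(y)=F(\theta(y)y)$ is globally Lipschitz. By Lemma \ref{lem3.1}, there is a unique $y\in W$ with
\begin{equation}\label{3-3}
y_t-\epsilon y_{xx}+N(y)_x=B\omega,\qquad y(0)=y_0 .
\end{equation}

\emph{Step 2: a bound independent of $R$.} Lemma \ref{lem3.2} applies with $g=B\omega-k\theta u_x$ and $b=\theta^3a(y,y)$, which is bounded because $y\in C(H)$. With \eqref{2-1} it gives
\[
\|y(t)\|_1\le Cr+|k|\int_0^t\|y(s)\|_1\,ds .
\]
Hence $\|y(t)\|_1\le Cr$ by Gronwall's inequality, and so $\|y\|^2\le\|y\|_1\|y\|_\infty\le Cr\|y\|_V$. Now (F3) and \eqref{2-2} yield
\[
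\|y\|_W\le Cr+C\|N(y)\|_{L^2(H)}\le Cr+C(1+r^2)\,r^{1/2}\|y\|_W^{1/2}.
\]
Young's inequality gives \eqref{3-2}, with $C$ independent of $R$.

\emph{Step 3: removal of the truncation.} By Step 2 and (F1), $\|y\|_{C(H)}\le R$ once $R$ is large. Then $N(y)=F(y)$, and $y$ solves \eqref{3-1}. Any two weak solutions lie in $C(H)$, so they both solve \eqref{3-3} for large $R$, and therefore coincide.
\end{proof}

The next two remarks compare Theorem \ref{thm3.1} with its counterpart in \cite{WZ}. They are not used later.

\begin{remark}
In \cite{WZ}, some derivatives of $y$ are also listed as vanishing on $\partial\Omega$. Such conditions are not defined in $H^1(\Omega)$, and the smooth functions that satisfy them have closure $H^1_0(\Omega)$, which is our $V$. Nor can they be imposed in general. Take $\Omega=(0,1)$, $Q_0=Q$, $B=I$ and $s\ne0$ as small as we please. Then $y=s\sin\pi x$ is the only weak solution for $y_0=y$ and $\omega=-\epsilon y_{xx}+F(y)_x$, and its odd derivatives do not vanish on $\partial\Omega$. Whenever a solution with the extra conditions does exist, it equals ours by uniqueness.

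Sections 3--5 need \eqref{2-1} only up to constants. They therefore apply equally if $u$ is defined by $u-u_{xx}=y$ and $u|_{\partial\Omega}=0$.
\end{remark}

\begin{remark}
The hypothesis of \cite[Theorem 3.1]{WZ} is
\[
\|y_0\|^2+C(\epsilon)T\|B\omega\|^2<(e^{2C(\epsilon)T}-1)^{-1/2}.
\]
It bounds $r$ when $B$ is extension by zero, so \eqref{3-2} implies the estimate $\|y\|_W\le C(\exp\|y_0\|^2+\|\omega\|_{L^2(Q_0)}^2+1)$ stated there.

One may also read the hypothesis with $f=B\omega$ small only in $L^2(V')$. In that case Step 2 can be replaced by the differential inequality of \cite{WZ}. Testing \eqref{3-3} with $y$ gives
\[
\tfrac d{dt}\|y\|^2\le\gamma\big(\|f\|_{V'}^2+\|y\|^2+\|y\|^6\big),\qquad\gamma=2(1+k^2)/\epsilon .
\]
Suppose $\alpha:=\|y_0\|^2+\gamma\|f\|_{L^2(V')}^2<(e^{4\gamma T}-1)^{-1/2}$. Comparison with $\zeta'=\gamma(\zeta+\zeta^3)$, $\zeta(0)=\alpha$, gives $\|y(t)\|^4\le2\alpha^2e^{2\gamma T}$, and then $\|y\|_W\le C$ by (F3).
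\end{remark}

\section{Optimal control problem}

We can now prove the main theorem.

\begin{theorem}\label{thm4.1}
For all $y_0\in H$, $\delta>0$, $G\in\mathcal L(W,S)$ and $z_d\in S$, problem \eqref{2-3} has an optimal solution $(y^*,\omega^*)\in X$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm3.1} the feasible set is not empty. Let $(y_n,\omega_n)$ be a minimizing sequence. Since $\delta>0$, the controls $\omega_n$ are bounded, and by \eqref{3-2} the states $y_n$ are bounded in $W$. Along a subsequence, $(y_n,\omega_n)\rightharpoonup(y^*,\omega^*)$ in $X$.

By (F1), all $y_n(t)$ and $y^*(t)$ lie in one ball of $H$. If $\ell$ is a Lipschitz constant of $F$ on this ball, then (F2) gives
\[
\|F(y_n)_x-F(y^*)_x\|_{L^2(V')}\le\ell\,\|y_n-y^*\|_{L^2(H)}\to0 .
\]
The rest of $e$ is affine and continuous, so $e(y^*,\omega^*)=0$. Finally, $J$ is convex and continuous, so $J(y^*,\omega^*)\le\liminf J(y_n,\omega_n)$.
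\end{proof}

\section{First-order necessary optimality condition}

The derivative of $e$ is $e'(y,\omega)(m,q)=A_ym-(Bq,0)$, where
\[
A_ym=\big(m_t-\epsilon m_{xx}+(F'(y)m)_x,\ m(0)\big).
\]

\begin{lemma}\label{lem5.1}
For every $y\in W$, the operator $A_y:W\to Z$ is an isomorphism. In particular, $e'(y,\omega)$ is surjective. The solution map $\omega\mapsto y(\omega)\in W$ is smooth, with derivative $q\mapsto A_{y(\omega)}^{-1}(Bq,0)$.
\end{lemma}

\begin{proof}
Since $y\in C(H)$, Lemma \ref{lem3.1} applies to $N(t,m)=F'(y(t))m$. Thus the bounded operator $A_y$ is bijective, hence an isomorphism. The last assertion follows from the implicit function theorem and the uniqueness in Theorem \ref{thm3.1}.
\end{proof}

\begin{theorem}\label{thm5.1}
Let $(y^*,\omega^*)$ be an optimal solution of \eqref{2-3}, and let $c\ge0$. There is a unique pair $(\lambda^*,\mu^*)\in L^2(V)\times H$ with $L_c'(y^*,\omega^*,\lambda^*,\mu^*)=0$. It does not depend on $c$.
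\end{theorem}

\begin{proof}
The penalty term has zero derivative at feasible points. So $L_c'=0$ means
\begin{align}
\langle A_{y^*}m,(\lambda^*,\mu^*)\rangle&=-(Gy^*-z_d,Gm)_S&&\text{for all }m\in W,\label{5-1}\\
\langle Bq,\lambda^*\rangle&=\delta(\omega^*,q)_{L^2(Q_0)}&&\text{for all }q\in L^2(Q_0).\label{5-2}
\end{align}
By Lemma \ref{lem5.1}, exactly one element of $Z'$ satisfies \eqref{5-1}. Given $q$, let $m=A_{y^*}^{-1}(Bq,0)$. Differentiating $J(y(\omega),\omega)$ at its minimum gives
\[
(Gy^*-z_d,Gm)_S+\delta(\omega^*,q)_{L^2(Q_0)}=0 .
\]
In view of \eqref{5-1}, this is \eqref{5-2}.
\end{proof}

\section{Second-order sufficient optimality condition}

One estimate controls both the kernel of $e'$ and, by duality, the multiplier.

\begin{lemma}\label{lem6.1}
Let $y\in W$, $\rho=\|y\|_{C(H)}$ and $K=\exp(2\rho^4T/\epsilon)$. If $m\in W$ and $A_ym=(f,0)$, then $\|m\|_W\le CK\|f\|_{L^2(V')}$.
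\end{lemma}

\begin{proof}
We have $F'(y)m=a(y,y)m+2a(y,m)y+kv$ with $v=p*m$. By \eqref{2-2}, the sum of the first two terms has norm at most $\frac32\rho^2\|m\|$. Also $(v,m_x)=-(p'*m,m)=0$, since $p'$ is odd. Testing with $m$ and using Young's inequality, we obtain
\[
\frac d{dt}\|m\|^2+\frac\epsilon2\|m\|_V^2\le\frac{9\rho^4}{4\epsilon}\|m\|^2+\frac2\epsilon\|f\|_{V'}^2 .
\]
Gronwall's inequality gives $\|m\|_{L^2(V)}\le\frac2\epsilon K^{9/16}\|f\|_{L^2(V')}$. The equation gives $\|m_t\|_{V'}\le\|f\|_{V'}+C(1+\rho^2)\|m\|_V$. Since $1+\rho^2\le CK^{7/16}$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm6.1}
There is $\kappa>0$, depending only on $\Omega,T,\epsilon,k$ and $\|B\|$, with the following property. Let $(y^*,\omega^*,\lambda^*,\mu^*)$ be as in Theorem \ref{thm5.1}, and let $\rho=\|y^*\|_{C(H)}$ and $c\ge0$.
\begin{enumerate}
\item If $S=W$, $G=I$ and
\[
\rho\,\|y^*-z_d\|_W\le\kappa\exp(-2\rho^4T/\epsilon),
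\]
then $L_c''(y^*,\omega^*,\lambda^*,\mu^*)$ is coercive on $X$.
\item If $S=L^2(H)$, $G$ is the inclusion and
\[
\rho\,\|y^*-z_d\|_{L^2(H)}\le\kappa\delta\exp(-6\rho^4T/\epsilon),
\]
then $L_c''(y^*,\omega^*,\lambda^*,\mu^*)$ is coercive on $\ker e'(y^*,\omega^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $d=\|Gy^*-z_d\|_S$ and $K=\exp(2\rho^4T/\epsilon)$. In both cases $\|G\|\le C$. Taking $m=A_{y^*}^{-1}(f,0)$ in \eqref{5-1} and using Lemma \ref{lem6.1}, we get $|\langle f,\lambda^*\rangle|\le CKd\|f\|_{L^2(V')}$ for all $f$. Thus $\|\lambda^*\|_{L^2(V)}\le CKd$.

Next, $F''(y^*)[m,m]=4a(y^*,m)m+2a(m,m)y^*$ has norm at most $3\rho\|m\|^2$. The penalty term contributes $c\|e'(y^*,\omega^*)(m,q)\|_Z^2\ge0$ to the second derivative. Hence, by (F1),
\begin{align*}
L_c''[(m,q),(m,q)]
&\ge\|Gm\|_S^2+\delta\|q\|_{L^2(Q_0)}^2-\int_0^T\big(F''(y^*)[m,m],\lambda_x^*\big)\,dt\\
&\ge\|Gm\|_S^2+\delta\|q\|_{L^2(Q_0)}^2-CK\rho d\,\|m\|_W^2 .
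\end{align*}
In case (1), $\|Gm\|_S=\|m\|_W$, and $CK\rho d\le C\kappa\le\frac12$ if $\kappa$ is small. This proves (1).

In case (2), Lemma \ref{lem6.1} gives $\|m\|_W\le CK\|q\|_{L^2(Q_0)}$ on the kernel. The subtracted term is then at most $CK^3\rho d\,\|q\|_{L^2(Q_0)}^2$, and $CK^3\rho d\le C\kappa\delta\le\delta/2$ if $\kappa$ is small. Since $\|q\|_{L^2(Q_0)}$ controls $\|(m,q)\|_X$ on the kernel, (2) follows.
\end{proof}

\begin{remark}\label{rem6.1}
The thresholds in \cite[Theorem 6.1]{WZ} have the same form, with unspecified constants and the smaller factor $\exp(-(8+\frac1{16})\rho^4T/\epsilon)$. However, part (1) is stated there with $\|y^*-z_d\|_{L^2(H)}$ in place of $\|y^*-z_d\|_W$. We do not recover that version, because it fails for every $\kappa>0$ independent of $\delta$ and $z_d$.

To see this, let $y_0\in V$ be positive in $\Omega$, and let $\bar y$ be the state for $\omega=0$. Put $n(y)=A_y^{-1}\big((F''(y)[\bar y,\bar y])_x,0\big)$, which depends continuously on $y\in W$. For $S=W$ and $G=I$, \eqref{5-1} gives
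\begin{equation}\label{6-1}
L_0''[(\bar y,0),(\bar y,0)]=\|\bar y\|_W^2-(y^*-z_d,n(y^*))_W .
\end{equation}
The function $F''(y_0)[y_0,y_0]=6a(y_0,y_0)y_0$ vanishes on $\partial\Omega$. It is positive in $\Omega$, where $|p'*y_0|<p*y_0$. So it is not constant, and it is not orthogonal to $\psi_x$ for some Dirichlet eigenfunction $\psi$, say $-\psi_{xx}=\nu\psi$. With $n=n(\bar y)$, the function
\[
g(t):=(n_t,\psi)_{V'}=-\epsilon(n,\psi)+\nu^{-1}\big(F'(\bar y)n-F''(\bar y)[\bar y,\bar y],\psi_x\big)
\]
is continuous, and $g(0)\neq0$ because $n(0)=0$.

Fix $s$ with $-sg(0)>\|\bar y\|_W^2$, and let $w=s\max(1-t/\tau,0)\psi$. As $\tau\to0$, we have $\|w\|_{L^2(H)}\to0$ and $(w,n)_W\to-sg(0)$. Fix a small $\tau$ and take $z_d=\bar y-w$. Comparison with the zero control gives $\delta\|\omega^*\|_{L^2(Q_0)}^2\le\|w\|_W^2$. Hence $y^*\to\bar y$ and $y^*-z_d\to w$ in $W$ as $\delta\to\infty$. For large $\delta$, the hypothesis with the $L^2(H)$ norm therefore holds, while \eqref{6-1} is negative.
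\end{remark}

\end{document}
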